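# A Tree Sparsifier for Graph Label Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph label selection scores a set of at most $k$ labeled vertices by the sparsest cluster that it leaves unlabeled. A recent approximation algorithm replaces the $n$-vertex input graph by a tree that approximates all cuts, which can force a loss of $\Omega(\log n)$. We ask how accurate a tree can be if it only has to preserve the scores of the label sets.

The answer is $\Theta(\log k)$. Every weighted graph has one tree that preserves the score of every set of at most $k$ labels within a factor $O(\log k)$, independently of $n$ and the weights, and this is optimal. In randomized polynomial time, we compute a tree and a single threshold that together achieve $O(\log^5 k)$.

## 1. Introduction

When labels are expensive, a learner needs to compare many candidate sets of points before labeling one of them. For a similarity graph $G=(V,E,w)$, Guillory & Bilmes (2009) proposed to score a label set $L$ by
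$$\Psi(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.$$
Graph Label Selection (GLS) asks for $\mathrm{OPT}_k:=\max_{|L|\le k}\Psi(L)$.

Cohen-Addad et al. (2025) match $\mathrm{OPT}_k$ with $O(k\log n)$ labels. John, Meierhans & Probst Gutenberg (2026) respect the budget and lose a factor $\tilde O(\log^{1.5}n)$. They pass to a weighted tree $T$ with leaf set $V$ and exactly maximize
$$\widehat\Psi_T(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{\lambda_T(C,V\setminus C)}{|C|},$$
where $\lambda_T$ is the minimum cut in $T$ between two sets of leaves. Their whole loss lies in the comparison of $\widehat\Psi_T$ with $\Psi$, which they obtain from a tree cut sparsifier.

Their reduction, however, never uses the value of an individual cut. It only uses the scores of sets of size at most $k$. How well can a tree preserve these scores? It is not clear that the size of the graph can be removed from the answer, since any vertex may be labeled and the minimizing set $C$ may be arbitrarily large. We show that it can.

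**Theorem 1.1.** *For every connected weighted graph $G$ and budget $k$, there is a tree $T$ with leaf set $V$ such that*
$$\Psi(L)\le\widehat\Psi_T(L)\le O(\log k)\cdot\Psi(L)\qquad\text{for all }|L|\le k.$$

The proof uses optimal partitions, which we do not know how to find efficiently. The efficient version has a larger exponent, and it truncates the score in the tree at a threshold.

**Theorem 1.2.** *If the weights are integers in $[1,\mathrm{poly}(n)]$, a randomized algorithm running in time $\mathrm{poly}(n)$ returns a tree $T$ with leaf set $V$ and a number $\tau$ such that, with high probability,*
$$\Psi(L)\le\min\{\tau,\widehat\Psi_T(L)\}\le O(\log^5k)\cdot\Psi(L)\qquad\text{for all }|L|\le k.$$

A maximizer of $\widehat\Psi_T$ also maximizes the truncated score. Thus optimizing over *any* family of label sets of size at most $k$ reduces to the same task on $T$, with loss $O(\log^5k)$. The family may encode prices, quotas or unavailable vertices, and it may be revealed after $T$ is built.

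The factor in Theorem 1.1 is optimal, even if truncation is allowed.

**Theorem 1.3.** *For every sufficiently large $k$ there is a graph with the following property. If a tree $T$ and $\tau\in(0,\infty]$ satisfy $\Psi(L)\le\min\{\tau,\widehat\Psi_T(L)\}\le\beta\,\Psi(L)$ for all $|L|\le k$, then $\beta=\Omega(\log k)$.*

**Overview.** Our tree has two layers, both built with the partition improvement step of Section 3. The top layer (Section 4) is a hierarchical decomposition that stops after $O(\log k)$ levels. A suitable mass function ensures that its final clusters, called cells, are singletons or contain no very sparse set.

A cell may still be huge, but it only remains to cut $k$ unknown labels out of it. In Section 5, we group its vertices by connectivity and build a separate hierarchy for each group. Only two groups and $O(\log k)$ levels matter for any label set. The resulting tree may badly underestimate cuts of $G$, but Section 6 shows that it does not underestimate scores by more than a constant. Section 7 gives the algorithm, and Section 8 gives the lower bound.

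**Related Work.**

- <u>Tree cut sparsifiers:</u> Following Räcke (2002), Bienkowski et al. (2003) and Harrelson et al. (2003), Räcke & Shah (2014) obtained quality $O(\log n\log\log n)$ existentially and $\tilde O(\log^{1.5}n)$ efficiently. They also sketch an $\Omega(\log n)$ lower bound. The preprint *One Tree for All Cuts* (arXiv:2612.47002) announces tight bounds and polynomial-time constructions, so we claim no new upper bound when $\log k=\Omega(\log n)$. Repairing a partition by turning a violating set into a new part is an idea from this line of work. Theorem 1.3 does not follow from lower bounds for cuts, since preserving scores is a weaker requirement.
- <u>Few terminals:</u> Vertex sparsifiers have guarantees independent of $n$ (Moitra, 2009; Charikar et al., 2010), but their terminals are fixed in advance. Gomory & Hu (1961) handle all pairs with one tree, and Chitnis et al. (2016) count exact cut values between small sets. Corollary 5.2 gives an approximate single-source Gomory–Hu tree for sets.
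- <u>Small sparse cuts:</u> Anand et al. (2024) combine sample sets (Feige & Mahdian, 2006) with LP rounding to find one sparse cut with a ratio independent of $n$. Lemma 7.3 adapts this strategy.

## 2. Preliminaries

**Misc.** Logarithms are binary, and inside $O(\cdot)$ we read $\log k$ as $\log 2k$. Label sets are proper subsets of $V$, so for the upper bounds we may assume $1\le k<n$.

**Trees.** Trees are rooted and weighted. Their leaves are their childless nodes.

**Cuts.** Let $d(S):=w(S,V\setminus S)$ and $\partial_A(S):=w(S\cap A,A\setminus S)$. Since $G$ is connected, $d(S)>0$ unless $S\in\{\emptyset,V\}$. We use submodularity and posimodularity:
$$d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y),\qquad d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y).$$
For $S\subseteq A$, we have $d(S)\le d(A)+\partial_A(S)$ and $d(S)+d(A\setminus S)=d(A)+2\partial_A(S)$. For disjoint sets $A_i\subseteq A$, we have $\sum_i\partial_{A_i}(S)\le\partial_A(S)$.

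**Partitions.** Given a partition $\mathcal P$ of $A$, the *excess* of $S\subseteq A$ is
$$\mathrm{ex}(S):=\sum_{P\in\mathcal P}d(S\cap P)-d(S).$$
This is twice the weight of the edges inside $S$ that join different parts. The *cost* of $\mathcal P$ is $\mathrm{ex}(A)$.

## 3. Improving a Partition

**Definition 3.1 (Closed Family).** A family of *admissible* subsets of $A$ is *closed* if, whenever $P$ is admissible, so is every $P'\subseteq P$ with $d(P')\le d(P)$. A partition is admissible if all its parts are.

**Lemma 3.2.** *Fix a closed family and an admissible partition of $A$. Given an admissible $S$ with $\mathrm{ex}(S)>2\partial_A(S)$, we can find a cheaper admissible partition in polynomial time.*

*Proof.* Call a part $P$ *firm* if $\partial_P(S)>w(S\cap P,V\setminus P)$. Let $S'$ be $S$ minus the firm parts. The new partition consists of $S'$, the firm parts, and $P\setminus S$ for each other part $P$.

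If $P$ is not firm, then $d(P\setminus S)\le d(P)$. Passing from $S$ to $S'$ removes boundary weight at least $\sum_{\text{firm}}\partial_P(S)$ and adds at most $\sum_{\text{firm}}w(S\cap P,V\setminus P)$. Hence $d(S')\le d(S)$, and the new partition is admissible.

Firmness also gives $\mathrm{ex}(S')\ge\mathrm{ex}(S)-2\sum_{\text{firm}}\partial_P(S)$. The cost therefore changes by
$$2\sum_{\text{not firm}}\partial_P(S)-\mathrm{ex}(S')\le2\partial_A(S)-\mathrm{ex}(S)<0.\qquad\square$$

## 4. Reducing to Cells of Small Mass

Fix a mass function $m:V\to\mathbb R_{\ge0}$ with $1\le m(V)\le3k^2$, to be chosen later. Let $g(\emptyset):=0$ and $g(V):=m(V)^2$. For all other sets, let
$$g(A):=m(A)\,d(A)\max_{\emptyset\ne Z\subseteq A}\frac{m(Z)}{d(Z)}.$$
Taking $Z=A$ shows that $g(A)\ge m(A)^2$.

The *top tree* starts with the cluster $V$. A cluster $A$ is a *cell* if $|A|=1$ or $m(A)\le1/(9k)$. Every other cluster is split into the parts of an admissible partition, where $P\subseteq A$ is admissible if
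$$|P|\le1\quad\text{or}\quad g(P)\le\tfrac34g(A).$$
This family is closed, and the partition into singletons is admissible. The edge above a cluster $P$ has weight $d(P)$.

A split cluster at depth $j$ satisfies $(9k)^{-2}<g(A)\le(3/4)^jm(V)^2$. The depth is therefore $O(\log k)$.

**Definition 4.1 (Good Partition).** An admissible partition of $A$ is *$\alpha$-good* if, for every $S\subseteq A$:

- **(G1)** If $A\ne V$ and $d(S)\le\frac35d(A)$, then $\mathrm{ex}(S)\le\alpha\,\partial_A(S)$.
- **(G2)** $\min\{\mathrm{ex}(S),\mathrm{ex}(A\setminus S)\}\le\alpha\,\partial_A(S)$.

**Lemma 4.2.** *We can find a cheaper admissible partition in polynomial time, given $S\subseteq A$ such that either*

- *(a) $A\ne V$, $d(S)\le\frac34d(A)$ and $\mathrm{ex}(S)>2\partial_A(S)$, or*
- *(b) $\min\{\mathrm{ex}(S),\mathrm{ex}(A\setminus S)\}>40\,\partial_A(S)$.*

*In particular, a cheapest admissible partition is $40$-good.*

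*Proof.* In case (a), $g(S)\le\frac34g(A)$ and Lemma 3.2 applies.

In case (b), let $c=\partial_A(S)$. If $c<d(A)/4$, then (a) applies to $S$ or to $A\setminus S$. Otherwise, assume by symmetry that $m(S)\le m(A)/2$. We have $d(S)\le5c$, and so $\mathrm{ex}(S)>8d(S)$.

We claim that any $S\subseteq A$ with $m(S)\le m(A)/2$ splits into admissible sets $X_i$ with $\sum_id(X_i)\le3d(S)$. If $m(S)=0$, then $S$ itself is admissible. Otherwise let $t=d(S)/(2m(S))$, and use a minimum cut to find $Y\subseteq S$ maximizing $t\,m(Y)-d(Y)$.

Comparison with $\emptyset$ gives $d(Y)\le d(S)/2$. Hence $X:=S\setminus Y$ is nonempty and $d(X)\le\frac32d(S)$. Comparison with $Y\cup Z$ gives $d(Z)\ge t\,m(Z)$ for all $Z\subseteq X$. Thus
$$g(X)\le m(S)\cdot\tfrac32d(S)/t=3m(S)^2\le\tfrac34g(A).$$
Recursing on $Y$ gives total boundary at most $\frac32d(S)+3d(Y)\le3d(S)$, which proves the claim.

If every $X_i$ had $\mathrm{ex}(X_i)\le2\partial_A(X_i)$, subadditivity of $d$ would give
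$$d(S)+\mathrm{ex}(S)\le\sum_i\big(d(X_i)+\mathrm{ex}(X_i)\big)\le9d(S),$$
a contradiction. So Lemma 3.2 applies to some $X_i$. $\square$

Next we round a set $C\subseteq V$ to the top tree by coloring clusters black or white. The *error* of a cluster $A$ is $S_A:=A\setminus C$ if $A$ is black, and $S_A:=A\cap C$ if $A$ is white. A cluster *switches* if its color differs from that of its parent.

**Lemma 4.3.** *Suppose all partitions are $\alpha$-good, with $\alpha\ge1$. For every $C$ there is a coloring with*
$$\sum_{A\text{ switches}}d(A)+\sum_{A\text{ cell}}d(S_A)\le O(\alpha\log k)\,d(C).$$

*Proof.* We color from the top down, and cells inherit the color of their parent. Let $S_A^-$ be the part of the parent's error inside $A$, with $S_V^-=\emptyset$. For a split cluster $A$, let $c=\partial_A(C)$. We ensure that
$$\tfrac1{10}d(A)\,\mathbf 1[A\text{ switches}]+d(S_A)+\mathrm{ex}(S_A)\le d(S_A^-)+(\alpha+23)c.\tag{1}$$

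- If $c\ge d(A)/20$, which includes the root, use (G2) to pick a color with $\mathrm{ex}(S_A)\le\alpha c$. The left side is at most $2c+21c+\alpha c$.
- Otherwise, if $d(S_A^-)\le\frac35d(A)$, keep the parent's color and use (G1).
- Otherwise switch. Then $d(S_A)=d(A)+2c-d(S_A^-)<d(A)/2$. By (G1), the left side is at most $\frac35d(A)+\alpha c$.

Now $d(S_A)+\mathrm{ex}(S_A)$ is the sum of $d(S_P^-)$ over the children $P$ of $A$, so (1) telescopes. On each level, the values $c$ sum to at most $d(C)$. $\square$

## 5. Isolating the Labels

We now build a *bottom tree* with leaf set $A$, for any nonempty $A\subsetneq V$. For $v\in B\subseteq A$, let
$$\kappa_B(v):=\min\{d(Z):v\in Z\subseteq B\}.$$
Set $K=2k$ and divide $A$ into the classes $U_i:=\{v:K^i\le\kappa_A(v)<K^{i+1}\}$, for $i\in\mathbb Z$. Fix parameters $\alpha,\gamma\ge1$ and let $h=\lceil\log(2\gamma K^2)\rceil$.

At a common root, we call $\mathrm{Grow}(A,U_i,\gamma K^{i+2})$ for each nonempty class. The procedure $\mathrm{Grow}(B,U,\Lambda)$ has three steps.

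1. Attach each $v\in U$ with $\kappa_B(v)>\Lambda$ to the current node as a leaf, with edge weight $\kappa_A(v)$. Remove these vertices from $U$, and stop if $U$ is empty.
2. Call $P\subseteq B$ admissible if $d(P)\le\Lambda$ or $P\cap U=\emptyset$. Choose an admissible partition of $B$ such that
$$\mathrm{ex}(S)\le\alpha\,\partial_B(S)+d(S)/h\qquad\text{for all }S\subseteq B\text{ with }d(S)\le\Lambda/\gamma.\tag{2}$$
3. For each part $P$ meeting $U$, create a child with edge weight $d(P)$ and call $\mathrm{Grow}(P,U\cap P,\Lambda/2)$ there.

Since $\kappa_B(v)\ge\kappa_A(v)\ge K^i$, Step 2 is reached on at most $h$ levels.

The family in Step 2 is closed. To find an admissible partition, cover $U$ by the sets attaining $\kappa_B(v)$. If two of them overlap, posimodularity lets us subtract one from the other without increasing its boundary. This preserves the union and decreases the total size. Once the sets are disjoint, add the rest of $B$ as one part. By Lemma 3.2, a *cheapest* admissible partition satisfies (2) with $\alpha=2$ and $\gamma=1$.

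By construction, each edge $e$ has a *witness*: a set $Z_e\subseteq A$ that contains all leaves below $e$ and satisfies $d(Z_e)=w_T(e)$. It may contain other vertices too.

**Lemma 5.1.** *If $L\subseteq D\subseteq A$ and $|L|\le k$, then $L$ can be separated from the root by edges of total weight $O(\gamma)\big(d(D)+\alpha h\,\partial_A(D)\big)$.*

*Proof.* Cut the leaf edge of each label with $\kappa_A(v)\le d(D)/k$. This costs at most $d(D)$. The other labels have $d(D)/k<\kappa_A(v)\le d(D)$. They lie in at most two classes $U_i$, and each of these satisfies $d(D)\le K^{i+2}$.

For each such class, descend through its calls. At a call $(B,U,\Lambda)$ with $d(D\cap B)>\Lambda/\gamma$, stop and cut the edge above. This never happens at the root, and it costs $d(B)\le2\Lambda<2\gamma\,d(D\cap B)$.

At any other call, every $v\in D\cap B$ has $\kappa_B(v)\le\Lambda$, so Step 1 attaches no vertex of $D$. Hence all of $D\cap U_i$ lies below cut edges.

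Let $a_j$ be the sum of $d(D\cap B)$ over the calls reached at depth $j$ and those stopped earlier. Then $a_0=d(D)$, and (2) gives
$$a_{j+1}\le(1+1/h)\,a_j+\alpha\,\partial_A(D).$$
So the class costs at most $2\gamma a_h\le6\gamma\big(d(D)+\alpha h\,\partial_A(D)\big)$. $\square$

**Corollary 5.2.** *For every vertex $s$ and budget $k$, there is a tree with root $s$ and leaves $V\setminus\{s\}$ such that, for all $L\subseteq V\setminus\{s\}$ with $|L|\le k$,*
$$\lambda_G(\{s\},L)\le\lambda_T(\{s\},L)\le O(\log k)\,\lambda_G(\{s\},L).$$

*Proof.* Take $A=V\setminus\{s\}$ and cheapest partitions. The union of the witnesses of a tree cut gives the first inequality. Lemma 5.1, applied to a minimum cut $D$, gives the second. $\square$

## 6. Assembling the Tree

In each cell $A$, choose a nonempty $Y_A\subseteq A$ minimizing $d(Y)/|Y|$. Give $A$ the children $Y_A$ and, if it is nonempty, $A\setminus Y_A$. Their edge weights are their boundaries. Make each child the root of its own bottom tree. This defines $T$.

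For $D\subseteq A$ we have $d(D\cup Y_A)\ge d(Y_A)$. Submodularity then yields
$$d(D\cap Y_A)\le d(D),\qquad d(D\setminus Y_A)\le2d(D).\tag{3}$$

We will choose the mass $m$ and a number $\tau$ so that
$$\tau\ge\mathrm{OPT}_k,\quad\text{and}\quad d(Z)\ge\tau|Z|/4\ \text{ for every subset }Z\text{ of a non-singleton cell}.\tag{4}$$
The next three statements assume (4) and $|L|\le k$.

**Lemma 6.1.** $\Psi(L)\le5\widehat\Psi_T(L)$.

*Proof.* Call an edge *loose* if it belongs to a bottom tree under a non-singleton cell. By (4), its witness satisfies $\Psi(L)|Z_e|\le4w_T(e)$. Every other edge has its own set of leaves as a witness.

Consider a cut of $T$ with one side avoiding $L$. Take a connected component of that side, with leaves $S$ and boundary weight $W$. It suffices to show $\Psi(L)|S|\le5W$ and sum over the components.

If the edge above the component is loose, its witness contains $S$ and we are done. Otherwise, start with all leaves below that edge, or with $V$ if the component contains the root. Remove the witnesses of the remaining boundary edges. The resulting set $Z\subseteq S$ avoids $L$, so $\Psi(L)|Z|\le d(Z)\le W$. The set $S\setminus Z$ is covered by witnesses of loose boundary edges, so $\Psi(L)|S\setminus Z|\le4W$. $\square$

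**Lemma 6.2.** *There is $\beta=O(\alpha\gamma h)$ with the following property. Let $C$ avoid $L$, and color the clusters by Lemma 4.3. Then $\sum_{A\text{ cell}}d(S_A)\le\beta\,d(C)$, and there is $C'\subseteq V\setminus L$ such that*

- $\lambda_T(C',V\setminus C')\le\beta\,d(C)$,
- *$C'$ contains every black cell without a label, and*
- $|C\setminus C'|\le4\beta\,d(C)/\tau$.

*Proof.* Give all nodes below a cell the color of that cell, with two exceptions.

If a white singleton cell $A=\{v\}$ has $v\in C$, color the leaf $v$ black. This cuts an edge of weight $d(S_A)$.

If a black cell $A$ contains labels, they lie in $S_A$. Apply Lemma 5.1 to its bottom trees, with $D=S_A\cap Y_A$ and $D=S_A\setminus Y_A$, and color everything below the cut edges white. By (3), these edges weigh $O(\gamma)(d(S_A)+\alpha h\,\partial_A(C))$.

Let $C'$ be the black leaves. By Lemma 4.3 and $\sum_{A\text{ cell}}\partial_A(C)\le d(C)$, the switching edges, the edges just cut and the values $d(S_A)$ sum to at most $\beta\,d(C)$.

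Each vertex of $C\setminus C'$ lies in the error of a white non-singleton cell or in the witness of a loose cut edge. The last claim now follows from (4). $\square$

**Corollary 6.3.** $\min\{\tau,\widehat\Psi_T(L)\}\le8\beta\,\Psi(L)$.

*Proof.* We may assume $\Psi(L)<\tau/(8\beta)$. If $C$ attains $\Psi(L)$, then $|C'|\ge|C|/2$, and so $\widehat\Psi_T(L)\le2\beta\,\Psi(L)$. $\square$

To prove Theorem 1.1, we choose a mass that makes truncation unnecessary. Let $\tau$ be the least number for which there are disjoint nonempty sets $W_0,\dots,W_k$ with $d(W_j)\le\tau|W_j|$. Every label set misses one of them, so $\tau\ge\mathrm{OPT}_k$.

Repeatedly pick a smallest set $X_i$ that is disjoint from $X_1,\dots,X_{i-1}$ and has $d(X_i)<\tau|X_i|$. By minimality of $\tau$, this stops after at most $k$ sets. Define
$$m:=\sum_i\frac{\mathbf 1_{X_i}}{|X_i|}+\sum_{j=0}^k\frac{\mathbf 1_{W_j}}{|W_j|},$$
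so that $m(V)\le2k+1$. Call a nonempty set $C$ *visible* if at least a third of its vertices have mass at least $1/|C|$. Each $W_j$ is visible.

**Lemma 6.4.** *Every nonempty $C$ with $d(C)\le\tau|C|/3$ is visible.*

*Proof.* If a set $Z$ meets $X_i$, minimality of $X_i$ gives $d(X_i\setminus Z)\ge\tau|X_i\setminus Z|$. By posimodularity,
$$d(Z\setminus X_i)\le d(Z)+\tau|Z\cap X_i|.$$
This also holds if $Z$ misses $X_i$.

The sets $X_i$ of size at most $|C|$ form a prefix of the sequence. Remove them from $C$, and let $a$ be the number of vertices removed. The remainder has boundary at most $d(C)+\tau a$. Its boundary is also at least $\tau(|C|-a)$, since otherwise the prefix would continue. Hence $a\ge|C|/3$, and each removed vertex has mass at least $1/|C|$. $\square$

*Proof of Theorem 1.1.* Use this mass and cheapest partitions, so that $\alpha=40$, $\gamma=1$ and $\beta=O(\log k)$. A visible set has mass at least $1/3$ and cannot lie in a non-singleton cell. Thus Lemma 6.4 gives (4).

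Given $L$, there is a visible $C$ avoiding $L$ with $d(C)\le3\Psi(L)|C|$. Indeed, take the set attaining $\Psi(L)$ if $\Psi(L)\le\tau/3$, and an unlabeled $W_j$ otherwise.

A labeled singleton cell misses $C$. A non-singleton cell has at most $|C|/(9k)$ vertices of mass at least $1/|C|$. Since at most $k$ cells are labeled, the unlabeled cells contain at least $2|C|/9$ vertices of $C$. Apply Lemma 6.2.

- If black unlabeled cells contain at least $|C|/9$ of them, then $|C'|\ge|C|/9$.
- Otherwise, the errors of white unlabeled cells have total size at least $|C|/9$ and total boundary at most $\beta\,d(C)$. One such cell therefore has $d(Y_A)/|Y_A|\le9\beta\,d(C)/|C|$. A single edge of weight $d(Y_A)$ cuts off $Y_A$.

In both cases, $\widehat\Psi_T(L)\le9\beta\,d(C)/|C|\le27\beta\,\Psi(L)$. Multiply the weights of $T$ by $5$ and apply Lemma 6.1. $\square$

## 7. Constructing the Tree in Polynomial Time

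We now assume polynomially bounded integer weights. We first find a mass with small support, using the greedy flow method of Andreev et al. (2009) and Cohen-Addad et al. (2025).

**Lemma 7.1.** *In polynomial time we can find $\tau\ge\mathrm{OPT}_k$ and a set $R$ with $1\le|R|\le3k^2$ such that $d(Z)\ge\tau|Z|/4$ for all $Z\subseteq V\setminus R$.*

*Proof.* For a guess $\sigma$, let $p(Z)=\sigma|Z|/2-d(Z)$. We maintain a set $R$ and a maximizer $C$ of $p$ over the subsets of $V\setminus R$. Initially $R=\emptyset$ and $C=V$. Note that $p(C)\ge0$ throughout.

While $C\ne\emptyset$, perform the following round. Put supply $\sigma$ on each vertex of $C$, and let $F(X)$ be the maximum flow to the sinks $X$. This function is monotone and submodular. Choose $X$ by up to $3k$ greedy steps and add it to $R$. Then replace $C$ by a maximizer $C'$ of $p$ over the subsets of $C\setminus R$. The invariant holds, since supermodularity gives $p(Z\cap C)\ge p(Z)$ for all $Z\subseteq V\setminus R$.

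Suppose $\sigma\le\mathrm{OPT}_k$, and let $L^*$ be optimal. By max-flow min-cut, $F(L^*)=\sigma|C|$. The greedy guarantee (Nemhauser et al., 1978) gives
$$(1-e^{-3})\sigma|C|\le F(X)\le\sigma|C\setminus C'|+d(C')\le\sigma|C|-\sigma|C'|/2.$$
Thus $|C'|<|C|/3$, and
$$d(C\setminus C')\le\sigma(|C|+|C'|)/2<\sigma|C\setminus C'|.$$
So each round removes a vertex of $L^*$ from $C$, and $C$ is empty after at most $k$ rounds. Once $C$ is empty, $p\le0$ on all subsets of $V\setminus R$.

Since $1/n\le\mathrm{OPT}_k\le w(E)$, we try all $\sigma=2^j/n$ in this range. Take the largest guess that finishes within $k$ rounds, and set $\tau=2\sigma$. $\square$

We take $m=\mathbf 1_R$. Non-singleton cells then avoid $R$, so (4) holds.

We find the partitions by local search. Their costs are polynomially bounded integers, so it suffices to either improve a partition or conclude that it has the required property.

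Both searches start each iteration in the same way. Let $B$ be the set being partitioned. There is a nonempty terminal set $U$ such that all sets avoiding $U$ are admissible; in the top tree, $U=R\cap B$. Let $\phi(v)$ be the weight from $v$ to other parts, so that
$$\phi(S)-\partial_B(S)\le\mathrm{ex}(S)\le\phi(S).$$
Try to route the supplies $\phi$ to $U$ in $G[B]$ with capacities $3w$. If this fails, a minimum cut gives $S\subseteq B\setminus U$ with $\phi(S)>3\partial_B(S)$, and Lemma 3.2 applies. Otherwise, the amounts $x(u)$ absorbed by the terminals satisfy
$$|x(S)-\mathrm{ex}(S)|\le4\partial_B(S)\qquad\text{for all }S\subseteq B.\tag{5}$$

**Lemma 7.2.** *An $O(\log k)$-good partition of a top cluster $B$ can be found in polynomial time.*

*Proof.* Sparsest cut with $t$ demand pairs has an $O(\log 2t)$-approximation (Linial et al., 1995). Apply it in $G[B]$ to the demands $x(u)x(v)$, which involve at most $3k^2$ terminals. If the returned set has $\min\{x(S),x(B\setminus S)\}>44\,\partial_B(S)$, then (5) and Lemma 4.2(b) improve the partition. Otherwise, for some $\alpha_0=O(\log k)$,
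$$\min\{x(S),x(B\setminus S)\}\le\alpha_0\,\partial_B(S)\qquad\text{for all }S\subseteq B.\tag{6}$$
With (5), this gives (G2).

For (G1), we may assume $B\ne V$ and $x(B)>0$. Use a minimum cut to minimize
$$\frac{x(B\setminus S)+6\partial_B(S)}{x(B)}+\frac{4d(S)}{3d(B)}.$$
A value below $1$ gives $d(S)<\frac34d(B)$ and $x(S)>6\partial_B(S)$, so Lemma 4.2(a) applies. Otherwise, every $S$ with $d(S)\le\frac35d(B)$ satisfies $x(B)\le5x(B\setminus S)+30\,\partial_B(S)$. By (6), it has $x(S)\le(5\alpha_0+30)\partial_B(S)$, and (G1) follows from (5). $\square$

In a bottom tree, the number of terminals is not bounded in terms of $k$. We use three known tools.

- **Multiflows** (Lovász, 1976; Cherkassky, 1977). For a terminal set $X$ in an undirected graph, there is a feasible fractional multiflow between distinct terminals of value $\frac12\sum_{v\in X}\lambda(\{v\},X\setminus\{v\})$.
- **Sampling** (Vapnik & Chervonenkis, 1971). For a family of VC dimension at most $\nu$, a sample of size $\mathrm{poly}(\nu,1/\delta)$ estimates the probabilities of all its sets within $\delta$, with probability at least $1/2$.
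- **Small terminal sets** (Anand et al., 2024; we prove this form in Appendix A). Let $b$ be the cut function of a connected graph on $B\cup\{s\}$, and let $Q$ be a multiset in $B$. Suppose that some $S^*\subseteq B$ contains exactly $t\ge1$ elements of $Q$. Given $t$, a polynomial-time algorithm finds, with probability at least $1/(4|Q|)$, a set $S\subseteq B$ with
$$1\le|S\cap Q|\le2t,\qquad b(S)\le c\log(2t)\,\frac{b(S^*)}{t}\,|S\cap Q|,\tag{7}$$
where $c$ is an absolute constant.

**Lemma 7.3.** *Let $\ell=\lceil c_0\log2k\rceil$ for a sufficiently large constant $c_0$. An admissible partition satisfying (2) with $\alpha=\ell$ and $\gamma=\ell^3$ can be found in polynomial time with high probability.*

*Proof.* Let $\varepsilon=\ell^{-2}$, and let $U_i$ be the current class. We have $\Lambda/K^i\le\gamma K^2$. For large $c_0$, we also have $\ell\ge\max\{h,16\}$.

*Sampling the terminals.* Fix a part $P$ meeting $U$. By (5), $x(P)\le4\Lambda$. Consider the sets $Z\cap U$, where $Z\subseteq P$ and $d(Z)\le4\Lambda/\varepsilon$. Suppose that they shatter a set $X$ with $|X|\ge2$.

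After contracting $V\setminus P$, any cut separating two vertices of $X$ has weight at least $K^i$. So there is a multiflow on $X$ of value at least $|X|K^i/2$. Some bipartition of $X$ separates half of this flow, which gives $|X|K^i/4\le4\Lambda/\varepsilon$. The VC dimension is therefore $(k\ell)^{O(1)}$.

Pad $x|_P$ with a dummy point to total mass $4\Lambda$. Draw $N=(k\ell)^{O(1)}$ samples, give each mass $\eta=4\Lambda/N$, and discard the dummies. With probability at least $1/2$, the resulting measure $q$ has error at most $\varepsilon K^i$ on all the sets above. This implies
$$|q(Z)-x(Z)|\le\varepsilon\,d(Z)\qquad\text{for all }Z\subseteq P.$$
Indeed, the error is always at most $4\Lambda$, it is zero if $Z$ misses $U$, and $d(Z)\ge K^i$ if $Z$ meets $U$. We check the displayed inequality with two minimum cuts and resample until it holds.

Let $Q$ be the multiset of samples from all parts, so that $q(S)=\eta|S\cap Q|$. Let $b(S):=\partial_B(S)+\varepsilon\,d(S)$. This is the cut function of a connected graph on $B$ and one extra vertex representing $V\setminus B$. Summing over the parts and using (5) gives
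$$|q(S)-\mathrm{ex}(S)|\le4b(S)+\tfrac12\mathrm{ex}(S).\tag{8}$$

*Finding an improvement.* Suppose $S^*$ violates (2). Then $b(S^*)\le2\Lambda/\gamma$ and $\mathrm{ex}(S^*)>\ell\,b(S^*)$. By (8), $q(S^*)>\ell\,b(S^*)/4$. Hence
$$t:=\lceil\ell\,b(S^*)/(4\eta)\rceil$$
is at most $t':=|S^*\cap Q|$, and it is also at most $N$.

Guess $t$ and $t'$ at random, and keep each sample with probability $t/t'$. With inverse polynomial probability, the guesses are right and exactly $t$ samples survive in $S^*$, because $t$ is the mode of this binomial distribution. Apply (7) to the survivors.

Since $N=(k\ell)^{O(1)}$, a large $c_0$ ensures $c\log(2N)\le\ell/32$. The returned set then satisfies
$$b(S)\le\frac{\ell}{16}\,b(S^*)\le\varepsilon\Lambda\qquad\text{and}\qquad b(S)\le q(S)/8.$$
The first bound gives $d(S)\le\Lambda$, so $S$ is admissible. The second and (8) give $\mathrm{ex}(S)\ge\frac83b(S)>2\partial_B(S)$. Thus Lemma 3.2 applies.

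We accept the partition after polynomially many trials without an improvement. A partition violating (2) is accepted with exponentially small probability. $\square$

*Proof of Theorem 1.2.* The construction needs polynomially many partitions. Lemmas 7.1–7.3 give (4) with $\alpha=O(\log k)$, $\gamma=O(\log^3k)$ and $h=O(\log k)$. Thus $\beta=O(\log^5k)$. Apply Lemma 6.1 and Corollary 6.3, and multiply the weights of $T$ by $5$. $\square$

## 8. Proving the Lower Bound

Let $\Delta=16^r$, $V=\{0,1\}^\Delta$ and $n=2^\Delta$. A hypercube edge in direction $j$ has weight $j$. In addition, every pair of vertices receives weight $\Delta/n$. For nonempty $A$, write $t_A:=\log(n/|A|)$.

**Lemma 8.1.** *Every nonempty $A\subsetneq V$ has $\Psi(A)\ge\frac{|A|}{n}(\Delta+t_A^2/2)$.*

*Proof.* Let $A\subseteq Z\subsetneq V$, and let $a_j$ be the fraction of $Z$ whose neighbor in direction $j$ is outside $Z$. For $v$ uniform in $Z$, the chain rule for entropy gives
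$$\sum_j(1-a_j)=\sum_jH(v_j\mid v_{-j})\le H(v)=\Delta-t_Z.$$
Thus $\sum_ja_j\ge t_Z$. As $0\le a_j\le1$, this implies $\sum_jja_j\ge t_Z^2/2$. Therefore
$$\frac{d(Z)}{n-|Z|}\ge2^{-t_Z}(\Delta+t_Z^2/2).$$
The right side decreases in $t_Z$, and $t_Z\le t_A$. $\square$

**Lemma 8.2.** *For every laminar family $\mathcal F$ of nonempty sets, there is a subcube $L$ with $|L|\le n/\Delta$ and $d(L)\le11\Delta|L|$ such that at least half of the points $v\in L$ satisfy*
$$\Delta^2|L\cap A|\le16^{13}(\Delta+t_A^2)|A|\qquad\text{whenever }v\in A\in\mathcal F.\tag{9}$$

*Proof.* For each $i=1,\dots,r$, choose five distinct random coordinates from the block $(2^{-i}\Delta,\,2^{1-i}\Delta]$. Let $J_i$ be the coordinates chosen from the first $i$ blocks. Independently, choose $v\in V$ uniformly. Let $L_i$ be the subcube agreeing with $v$ on $J_i$, and let $L=L_r$.

We have $|L_i|=32^{-i}n$, so $|L|\le n/\Delta$. The chosen coordinates sum to at most $10\Delta$, so $d(L)\le11\Delta|L|$.

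Put $t_i=4^{-i}\Delta$. Let $E_i$ be the event that some $A\in\mathcal F$ containing $v$ has $t_A\le t_i$ and $|L\cap A|>2\cdot16^{-i}|A|$. We bound its probability.

For $A\in\mathcal F$, let $A^+$ be the largest member containing $A$ with $\lfloor t_{A^+}\rfloor=\lfloor t_A\rfloor$. Then $|A^+|\le2|A|$. The distinct sets $A^+$ with $\lfloor t_A\rfloor=j$ are disjoint, so there are fewer than $2^{j+1}$ of them. Hence the laminar family $\mathcal F_i=\{A^+:t_A\le t_i\}$ divides $V$ into at most $2^{t_i+2}$ atoms. The atom $Y$ containing $v$ has entropy at most $2t_i$.

The bits of $v$ are independent, so every fixed set $J$ satisfies
$$I(Y;v_J)\le\sum_{j\in J}I(Y;v_j\mid v_{<j}).$$
Over all $j$, these terms sum to $H(Y)$. Each coordinate lies in $J_i$ with probability at most $5\cdot2^i/\Delta$, independently of $v$. Thus $I(Y;L_i)\le10\cdot2^{-i}$.

Let $M(L_i)$ be the union of the members of $\mathcal F_i$ in which $L_i$ has density above $16^{-i}$. By laminarity, $|M(L_i)|\le16^i|L_i|=2^{-i}n$. The event $E_i$ implies $Y\subseteq M(L_i)$, which would have probability at most $2^{-i}$ if $Y$ and $L_i$ were independent. Pinsker's inequality gives
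$$\Pr[E_i]\le2^{-i}+\sqrt{10\cdot2^{-i}}\le5\cdot2^{-i/2}.$$

These bounds sum to less than $1/2$ over $i\ge12$. Given $L$, the point $v$ is uniform in $L$. So for some $L$, at least half of its points avoid all $E_i$ with $12\le i\le r$.

Take such a point and a set $A\in\mathcal F$ containing it. Let $i\in\{0,\dots,r\}$ be largest with $t_A\le t_i$. Then $|L\cap A|\le16^{12-i}|A|$, trivially so if $i<12$. Either $t_i<4t_A$ or $t_i^2=\Delta$. Hence $16^{-i}\Delta^2=t_i^2\le16(\Delta+t_A^2)$, which proves (9). $\square$

*Proof of Theorem 1.3.* Choose the largest $r$ with $n\le k$, so that $\Delta=\Omega(\log k)$. Lemma 8.1, applied to a set of size $n/2$, shows $\tau\ge\Delta/2$.

Reroot $T$ at a centroid, so that every edge $e$ has a set $A\subseteq V$ of at most $n/2$ leaves below it. If $A$ is nonempty, using it as a label set gives
$$w_T(e)\ge(n-|A|)\,\widehat\Psi_T(A)\ge\tfrac n2\Psi(A)\ge\tfrac14(\Delta+t_A^2)|A|.\tag{10}$$
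Apply Lemma 8.2 to these sets. The resulting $L$ has $\Psi(L)\le d(L)/(n-|L|)\le22\Delta|L|/n$. Set
$$\theta:=\frac{\Delta^2|L|}{8\cdot16^{13}\,n}\le\frac\Delta4.$$

Consider a cut of $T$ with one side avoiding $L$, and a connected component of that side. If the component misses the root, (10) shows that the edge above it weighs at least $\theta$ times its number of leaves. If it contains the root, the leaf sets below its boundary edges cover $L$. By (9) and (10), those edges weigh at least
$$\frac{\Delta^2}{4\cdot16^{13}}\cdot\frac{|L|}{2}=\theta n.$$
Summing over components gives $\min\{\tau,\widehat\Psi_T(L)\}\ge\theta=\Omega(\Delta)\cdot\Psi(L)$. $\square$

## 9. Conclusion

The worst-case loss of representing the label selection objective by a tree is $\Theta(\log k)$, and a loss polylogarithmic in $k$ is achievable efficiently with truncation. We do not know whether the optimal factor can be reached in polynomial time, or whether one tree can achieve $O(\log|L|)$ for all budgets at once. It is also open whether Corollary 5.2 extends to minimum cuts between two arbitrary sets of size $k$.

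## A. Finding a Sparse Set with Few Terminals

We prove (7), a rooted and weighted form of the terminal small set expansion result of Anand et al. (2024). The rounding is that of Calinescu et al. (2001).

Let $b_e$ be the edge weights. Minimize $\sum_eb_e\,\delta(e)$ over semimetrics $\delta$ on $B\cup\{s\}$, where $y_u:=\delta(u,s)$, subject to
$$\sum_{u\in Q}y_u=t,\qquad\sum_{v\in Q}\max\{0,\,y_u-\delta(u,v)\}\le t\,y_u\quad\text{for all }u\in Q.$$
This can be written as a linear program. The cut metric of $S^*$ is feasible, so the optimum is at most $b(S^*)$. If $u\in Q$ and $y_u>0$, the ball of radius $y_u/2$ around $u$ contains at most $2t$ elements of $Q$.

Choose $\theta$ uniformly in $(0,t]$, and call $u\in Q$ a *center* if $\theta\le y_u\le2\theta$. The expected number of centers is $1/2$. Choose a radius uniformly in $[\theta/16,\theta/8]$ and order the centers at random. Assign each vertex to the first center whose ball contains it, if there is one. Each resulting cluster avoids $s$ and contains at most $2t$ elements of $Q$. All centers are assigned.

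If an edge $aa'$ leaves a cluster, then for one of its endpoints, say $a$, the first ball containing $a$ misses $a'$. At most $2t$ centers lie within $\theta/8$ of $a$. Given $\theta$, the $j$-th nearest of them causes this event with probability at most $16\,\delta(a,a')/(j\theta)$. The event also requires $8y_a/17\le\theta\le8y_a/7$.

Summing over $j$ and integrating over $\theta$ shows that, for a suitable constant $c$,
$$\mathbb E\sum_{\text{clusters }S}b(S)\le\frac c4\log(2t)\,\frac{b(S^*)}{t}.$$
Consequently, the quantity
$$\sum_{\text{clusters }S}\left(|S\cap Q|-\frac{t\,b(S)}{c\log(2t)\,b(S^*)}\right)$$
has expectation at least $1/4$ and never exceeds $|Q|$. It is positive with probability at least $1/(4|Q|)$. In that case, the cluster minimizing $b(S)/|S\cap Q|$ satisfies (7). $\square$
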